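\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{lmodern}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumpA}{Assumption}
\renewcommand{\theassumpA}{(A\arabic{assumpA})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\NAb}{\textup{NODE}_{\textup{A,b}}}

\title{\textbf{Embedding Obstructions for Neural ODEs via Calculus}}
\author{Claude}
\date{Autonomous unpublished manuscript}

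\begin{document}
\maketitle

\begin{abstract}
Kuehn and Kuntz proved that a basic augmented neural ODE cannot represent a map if one of its components is a topological Morse function with a topologically critical point. Their argument rests on the Borsuk-Ulam theorem. We give a proof of about one page that quotes only Stokes' formula on a box and the Stone-Weierstra{\ss} theorem. Its core is a single chain of integral identities. The proof treats all dimensions and indices alike, and it shows that the Morse hypothesis can be omitted. We also reprove their realization of a diffeomorphism and its iterates by an autonomous flow in dimension $2n+2$. An explicit vector field replaces the mapping torus and Whitney's embedding theorem, and both outer layers become affine linear.
\end{abstract}

\section{Introduction}

A neural ordinary differential equation (neural ODE) processes an input by letting it evolve along a vector field for a fixed time \citep{Chen2018}. Since distinct solutions never meet, many maps cannot be computed in this way. A common remedy is to pad the input with zeros and to solve the equation in a larger phase space \citep{Dupont2019,Zhang2020}. A map is said to be \emph{embedded} in an architecture if some choice of the vector field and the layers reproduces it exactly.

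\citet{KK} compare the embedding capabilities of four architectures. Two of their theorems draw on substantial results from topology. They answer the following questions.
\begin{itemize}
\item[(Q1)] Which maps remain non-embeddable after padding, if the padded coordinates have to return to zero?
\item[(Q2)] Can one autonomous flow in a Euclidean space represent a diffeomorphism together with all its iterates?
\end{itemize}
We regard their answer to (Q1), the Morse-theoretic obstruction of their Theorem~4.10, as the main theorem, and our main purpose is to simplify its proof. We do the same for their answer to (Q2), Theorem~5.4. Their universal embedding result, Theorem~2.18, is already proved by one integration and is not revisited.

\subsection*{Related Work}

\paragraph{Obstructions for neural ODEs.}
\citet{Dupont2019} and \citet{Zhang2020} derive obstructions for non-augmented neural ODEs from the fact that the time-$T$ map is a homeomorphism. This fact also enters Theorem~2.11 of \citet{KK}. For the augmented case, Kuehn and Kuntz argue differently. They make one component even by a Morse chart, and they apply the theorem of \citet{Borsuk1933} to the other components.

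\paragraph{Invariance of domain.}
Our route passes through the theorem of \citet{Brouwer1912} that a continuous injection from an open subset of $\R^n$ to $\R^n$ is open. Quoting it would hide the whole difficulty, so we prove it. The simplest earlier proof we know is that of \citet{Kulpa1998}, in the form given by \citet[Section~6.2]{Tao2014}. We take two ideas from it: approximating the inverse by a polynomial, and pushing the image radially away from a point that it misses. Composing a map with its inverse also underlies the proof by the product formula for the degree \citep{Leray1935}. Our Lemma~\ref{lem:segment} is the standard homotopy invariance of the integral by which \citet{Heinz1959} defines the degree, see also \citet{Lax1999} and \citet{Mawhin2004}.

\paragraph{Realization of maps by flows.}
Writing a homeomorphism as two shears in twice the dimension is a trick of \citet{Klee1955}, used for injective networks by \citet{Puthawala2022}. Letting a periodic clock update two registers in turn is a technique of \citet{Branicky1995}, who credits Brockett with the idea. \citet[Theorem~2]{Zhang2020} realize a homeomorphism $\Psi$ by a time-dependent vector field in dimension $2n$ that stores the displacement $\Psi(x)-x$.

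\subsection*{Our Contributions}

\paragraph{A calculus proof of the obstruction.}
The inverse of an embedded map is itself a chart in which every component is ordinary. Hence no normal form is needed, and every topologically critical point is an obstruction (Theorem~\ref{th:main}). To show that the inverse is defined on an open set, we cut off the pullback of a bump form and dilate the image. This replaces both the fixed point theorem and the null set argument in the proof of Kulpa and Tao. The ingredients are classical, and what we contribute is this short arrangement of them and its application. Remark~\ref{rem:comparison} compares the proofs.

\paragraph{An explicit suspension flow.}
Combining Klee's shears with Branicky's clock, we answer (Q2) by a formula. The dimension is still $2n+2$, and the layers are affine linear and independent of the target map (Theorem~\ref{th:flow}).

\subsection*{Structure of the Paper}

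Section~\ref{sec:overview} fixes the setting and states both theorems. Section~\ref{sec:critical} supplies the analytic tools and then proves the obstruction. Section~\ref{sec:flow}, which is independent of Section~\ref{sec:critical}, constructs the flow.

\section{Overview and Results}\label{sec:overview}

We work in the setting of \citet{KK}. Let $T>0$, $n\geq1$, and let $\X\subset\R^n$ be open. For a vector field $f:\Omega\to\R^m$ on an open set $\Omega\subset\R\times\R^m$, we write $h_a$ for the solution of
\begin{equation}\label{eq:IVP}
\frac{\dd h}{\dd t}=f(t,h(t)),\qquad h(0)=a\in\mathcal A\subset\R^m. \tag{IVP}
\end{equation}
Solutions are understood in the integral sense. The vector field is subject only to the following conditions.

\begin{assumpA}\label{A1}
Every $a\in\mathcal A$ admits a continuous solution $h_a$ on $[0,T]$.
\end{assumpA}

\begin{assumpA}\label{A2}
These solutions are unique, and $h_a(t)=h_{a'}(t)$ for some $t$ implies $a=a'$.
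\end{assumpA}

\begin{assumpA}\label{A3}
The map $a\mapsto h_a(t)$ is continuous on $\mathcal A$ for every $t\in[0,T]$.
\end{assumpA}

A neural ODE is a map $x\mapsto\tilde\lambda(h_{\lambda(x)}(T))$ on $\X$, where $\lambda$ and $\tilde\lambda$ are affine linear layers and $\mathcal A=\lambda(\X)$.

\subsection{Basic Augmented Architectures}

\begin{definition}[Basic Augmented Neural ODE]\label{def:node}
A map $\Psi:\X\to\R^n$ is embedded in $\NAb(\X,\R^n)$ if there are $m>n$ and a vector field satisfying Assumptions \ref{A1}--\ref{A3} with $\mathcal A=\X\times\{0\}^{m-n}$, such that
\begin{equation}\label{eq:embedded}
h_{(x,0)}(T)=(\Psi(x),0)\qquad\text{for all }x\in\X.
\end{equation}
\end{definition}

\begin{definition}[Topologically Critical Point]\label{def:critical}
Let $\psi\in C^0(\X,\R)$. A point $p\in\X$ is \emph{topologically ordinary} if there are a neighborhood $\mathcal V$ of $0\in\R^n$ and a homeomorphism $\eta:\mathcal V\to\eta(\mathcal V)\subset\X$ with
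\[
\eta(0)=p,\qquad \psi(\eta(v))=\psi(p)+v_n\quad\text{for all }v\in\mathcal V.
\]
Otherwise, $p$ is \emph{topologically critical}.
\end{definition}

The function $\psi$ is a \emph{topological Morse function} if, around each topologically critical point $p$, a homeomorphic change of coordinates brings it into the form $\psi(p)\pm u_1^2\pm\dots\pm u_n^2$. The last sentence of the next theorem is Theorem~4.10 of \citet{KK}.

\begin{theorem}[No Topologically Critical Points]\label{th:main}
Let $\Psi\in C^0(\X,\R^n)$. If some component $\Psi_i$ has a topologically critical point, then $\Psi$ is not embedded in $\NAb(\X,\R^n)$. In particular, this holds if $\Psi_i$ is a topological Morse function with at least one topologically critical point.
\end{theorem}

\subsection{General Augmented Architectures}

The second result answers Question (Q2).

\begin{theorem}[Explicit Suspension Flow]\label{th:flow}
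Let $\Psi\in C^\infty(\X,\X)$ be a diffeomorphism. Define
\[
\lambda(x)\coloneqq(x,x,1,0)\in\R^{2n+2},\qquad
\tilde\lambda(y,z,w)\coloneqq y\quad\text{for }(y,z,w)\in\R^n\times\R^n\times\R^2.
\]
There is a smooth autonomous vector field on an open subset of $\R^{2n+2}$ whose solutions satisfy
\begin{equation}\label{eq:iterates}
h_{\lambda(x)}(kT)=\lambda(\Psi^k(x))\qquad\text{for all }x\in\X,\ k\in\mathbb N.
\end{equation}
Thus the time-$T$ map sends $\mathcal S\coloneqq\lambda(\X)$ onto itself, and $\Psi^k(x)=\tilde\lambda(h_{\lambda(x)}(kT))$.
\end{theorem}

Here $\lambda$ is a smooth embedding, $\tilde\lambda$ maps the open neighborhood $\mathcal T\coloneqq\X\times\R^{n+2}$ of $\mathcal S$ to $\X$, and $\tilde\lambda\circ\lambda=\textup{id}$. Hence Theorem~\ref{th:flow} contains every assertion of Theorem~5.4 of \citet{KK}, where the layers are allowed to be nonlinear.

\section{Critical Points: An Obstruction from Stokes' Formula}\label{sec:critical}

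Section~\ref{sec:tools} shows that continuous injections are open, and Section~\ref{sec:implications} deduces Theorem~\ref{th:main}. Throughout, $\abs{\cdot}$ is the maximum norm, $C_r\coloneqq[-r,r]^n$, and $C\coloneqq C_1$. The pullback of an $n$-form $\omega=\rho\,\dd x_1\wedge\dots\wedge\dd x_n$ by a smooth map $g:\R^n\to\R^n$ with Jacobian matrix $J_g$ is
\[
g^*\omega=(\rho\circ g)\det J_g\;\dd x_1\wedge\dots\wedge\dd x_n.
\]

\subsection{Stokes' Formula and Injective Maps}\label{sec:tools}

We use two facts from analysis \citep[see][Chapters 7 and 10]{Rudin1976}.
\begin{itemize}
\item \emph{Stokes' formula on a box.} If $\gamma$ is a smooth $n$-form on $\R^{n+1}$ and $B=[0,1]\times C$, then $\int_B\dd\gamma=\int_{\partial B}\gamma$. This is the fundamental theorem of calculus, applied in each variable.
\item \emph{The Stone-Weierstra{\ss} theorem.} An algebra of continuous real functions on $C$ that contains the constants and separates points is uniformly dense in $C^0(C,\R)$.
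\end{itemize}

\begin{lemma}\label{lem:segment}
Let $\omega$ be a smooth $n$-form on $\R^n$, and let $g_0,g_1:\R^n\to\R^n$ be smooth. Suppose that for every $x\in\partial C$, the form $\omega$ is zero at all points of the segment from $g_0(x)$ to $g_1(x)$. Then $\int_Cg_0^*\omega=\int_Cg_1^*\omega$.
\end{lemma}

\begin{proof}
Put $K(t,x)\coloneqq(1-t)g_0(x)+tg_1(x)$. As $\omega$ has top degree, $\dd(K^*\omega)=K^*\dd\omega=0$. Hence the integral of $K^*\omega$ over the boundary of $[0,1]\times C$ is zero. On $[0,1]\times\partial C$ the integrand vanishes by assumption, and the two remaining faces contribute $\int_Cg_1^*\omega-\int_Cg_0^*\omega$.
\end{proof}

\begin{proposition}[Invariance of Domain]\label{prop:open}
A continuous injection $\Psi:\X\to\R^n$ is a homeomorphism onto an open subset of $\R^n$.
\end{proposition}

\begin{proof}
We show that $F(0)$ is an interior point of $F(C)$ for every continuous injection $F:C\to\R^n$. Applied to $F(x)=\Psi(p+\eps x)$ for $p\in\X$ and all small $\eps>0$, this proves that $\Psi$ is an open map.

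Suppose that $F(0)$ is not interior. As $F(0)\notin F(\partial C)$, we can rescale $F$ so that $F(0)$ has distance $3$ from $F(\partial C)$. Some point outside $F(C)$ has distance less than $1$ from $F(0)$, and we translate it to the origin. Then, for some $0<\delta<\frac12$,
\begin{equation}\label{eq:position}
\abs{F}>0\ \text{ on }C,\qquad \abs{F}<1\ \text{ on }C_{2\delta},\qquad \abs{F}>2\ \text{ on }\partial C.
\end{equation}
By injectivity, the components of $F$ separate the points of $C$. The Stone-Weierstra{\ss} theorem therefore gives a polynomial map $P:\R^n\to\R^n$ with
\begin{equation}\label{eq:inverse}
\abs{P(F(x))-x}<\delta\qquad\text{for all }x\in C.
\end{equation}
Keep $\delta$ and $P$ fixed. Since \eqref{eq:position} and \eqref{eq:inverse} are strict inequalities on compact sets, they still hold with $F$ replaced by a polynomial map $G$ that is uniformly close enough to $F$ on $C$. We do not need $G$ to be injective.

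Choose a smooth $n$-form $\omega$ with support in $C_\delta$ and integral $1$, and a smooth function $\chi$ with support in $C_2$ and $\chi=1$ on $C_1$. Set $\alpha\coloneqq\chi\cdot P^*\omega$. As $G$ has no zero in $C$, there is a constant $M\geq1$ with $\abs{MG}>2$ on $C$. We obtain the contradiction
\begin{equation}\label{eq:chain}
1=\int_C\omega
\overset{\text{(a)}}{=}\int_C(P\circ G)^*\omega
\overset{\text{(b)}}{=}\int_CG^*\alpha
\overset{\text{(c)}}{=}\int_C(MG)^*\alpha
\overset{\text{(d)}}{=}0,
\end{equation}
where the four steps are justified as follows.
\begin{itemize}
\item[(a)] For $x\in\partial C$, all points of the segment from $x$ to $P(G(x))$ have norm greater than $1-\delta>\delta$, by \eqref{eq:inverse}. So Lemma~\ref{lem:segment} applies to $\omega$.
\item[(b)] We have $G^*\alpha=(\chi\circ G)\cdot(P\circ G)^*\omega$. On $C_{2\delta}$, the first factor is $1$ by \eqref{eq:position}. On $C\setminus C_{2\delta}$, the second factor is $0$, because $\abs{P\circ G}>\delta$ there by \eqref{eq:inverse}. So the integrands agree.
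\item[(c)] For $x\in\partial C$, all points of the segment from $G(x)$ to $MG(x)$ have norm greater than $2$, by \eqref{eq:position}. So Lemma~\ref{lem:segment} applies to $\alpha$.
\item[(d)] The set $MG(C)$ is disjoint from $C_2$, which contains the support of $\alpha$.\qedhere
\end{itemize}
\end{proof}

\subsection{Consequences for Basic Augmented Neural ODEs}\label{sec:implications}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that $\Psi$ is embedded in $\NAb(\X,\R^n)$. By \eqref{eq:embedded} and Assumption~\ref{A2}, it is injective. By Proposition~\ref{prop:open}, it is a homeomorphism onto an open set. Given $p\in\X$ and an index $i$, let $\sigma:\R^n\to\R^n$ exchange the coordinates $i$ and $n$. Then
\[
\eta(v)\coloneqq\Psi^{-1}\bigl(\Psi(p)+\sigma(v)\bigr)
\]
is a homeomorphism from a neighborhood of $0$ onto a neighborhood of $p$, with $\eta(0)=p$ and $\Psi_i(\eta(v))=\Psi_i(p)+v_n$. Hence every point is topologically ordinary for every component of $\Psi$.
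\end{proof}

\begin{remark}[Comparison of Proofs]\label{rem:comparison}
The proof of \citet{KK} consists of a separate argument for $n=1$, a Morse chart, an antipodal argument on a small sphere, and the Borsuk-Ulam theorem, which is quoted. The few lines above replace the first three parts. Lemma~\ref{lem:segment} and Proposition~\ref{prop:open} replace the last one. The Borsuk-Ulam theorem can also be reached from Stokes' formula, but the derivation of \citet{Carbery2012} needs Sard's theorem, equivariant deformations, and an induction on the dimension.

One could instead prove Proposition~\ref{prop:open} as \citet{Kulpa1998} and \citet{Tao2014} do. That route first establishes Brouwer's fixed point theorem or an equivalent statement. It then extends $F^{-1}$ by Tietze's theorem, projects part of the image onto a sphere, approximates by a polynomial, and perturbs this polynomial, using that it maps the sphere to a null set. The chain \eqref{eq:chain} needs no fixed point theorem, no extension, and no null sets, and the projection becomes multiplication by the constant $M$. Unlike proofs by degree theory, it does not require that the integrals are integers or that they are independent of any choice.
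\end{remark}

The proof of the main theorem is complete at this point. As a supplement, we show that nothing is lost by avoiding the Borsuk-Ulam theorem. In their Remark~4.11, \citet{KK} note that their argument applies whenever a component is even in some chart. By the next proposition, this extension is also a special case of Theorem~\ref{th:main}.

\begin{proposition}[Even Charts]\label{prop:even}
Let $\psi\in C^0(\X,\R)$, and let $\mu:\mathcal U\to\mu(\mathcal U)\subset\X$ be a homeomorphism on a neighborhood $\mathcal U=-\mathcal U$ of $0\in\R^n$. If $\psi\circ\mu$ is even, then $p=\mu(0)$ is topologically critical.
\end{proposition}

\begin{proof}
Suppose that $\eta$ is as in Definition~\ref{def:critical}. Its image is a neighborhood of $p$ by Proposition~\ref{prop:open}. After rescaling the argument of $\mu$, the map $F\coloneqq\eta^{-1}\circ\mu$ is thus a continuous injection on an open neighborhood of $C$, hence a homeomorphism onto an open set. Its last component $F_n=\psi\circ\mu-\psi(p)$ is even on $C$. Let $e_n$ be the last unit vector. By compactness, for small $\eps>0$ the map
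\[
R(u)\coloneqq F^{-1}\bigl(F(-u)+\eps e_n\bigr)
\]
is defined on $C$ and satisfies $\abs{R(u)+u}<1$. It has no fixed point, since $F_n(R(u))=F_n(u)+\eps$. So $g(u)\coloneqq\frac12(u-R(u))$ satisfies $\abs{g(u)-u}<\frac12$ and $\abs{g(u)}>\delta$ on $C$, for some $0<\delta<\frac12$. The same holds for a polynomial map $G$ close to $g$. For a smooth $n$-form $\omega$ with support in $C_\delta$ and integral $1$, Lemma~\ref{lem:segment} gives the contradiction $1=\int_C\omega=\int_CG^*\omega=0$.
\end{proof}

\section{Suspension Flows from Two Shears}\label{sec:flow}

\citet{KK} equip the mapping torus of $\Psi$ with a smooth structure by the quotient manifold theorem, embed it by Whitney's theorem, extend the vector field, and obtain the output layer from a tubular neighborhood. We write down a vector field directly. A point $w$ runs around the unit circle, and during the two halves of each turn the other coordinates perform the two steps
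\[
(x,x)\longmapsto(x,\Psi(x))\longmapsto(\Psi(x),\Psi(x)).
\]

\begin{proof}[Proof of Theorem~\ref{th:flow}]
Choose a smooth function $\beta:\R\to\R$ that vanishes on $(-\infty,\frac12]$ and satisfies $\int_0^{T/2}\beta(\sin(2\pi t/T))\,\dd t=1$. Consider the system
\begin{equation}\label{eq:field}
\frac{\dd y}{\dd t}=\beta(-w_2)\bigl(z-\Psi^{-1}(z)\bigr),\qquad
\frac{\dd z}{\dd t}=\beta(w_2)\bigl(\Psi(y)-y\bigr),\qquad
\frac{\dd w}{\dd t}=\frac{2\pi}{T}(-w_2,w_1),
\end{equation}
where the first right-hand side is defined to be zero for $w_2>-\frac12$, and the second for $w_2<\frac12$. This vector field is smooth on the open set
\[
\mathcal D\coloneqq\bigl\{(y,z,w): z\in\X\text{ or }w_2>-\tfrac12\bigr\}\cap\bigl\{(y,z,w): y\in\X\text{ or }w_2<\tfrac12\bigr\}\subset\R^{2n+2},
\]
so its solutions are unique.

Start at $\lambda(x)=(x,x,1,0)$. Then $w(t)=(\cos(2\pi t/T),\sin(2\pi t/T))$. On $[0,T/2]$ we have $w_2\geq0$, so $y$ stays at $x\in\X$, while $z$ moves with velocity $\beta(w_2)(\Psi(x)-x)$ from $x$ to $\Psi(x)$. On $[T/2,T]$ we have $w_2\leq0$, so $z$ stays at $\Psi(x)\in\X$, while $y$ moves with velocity $\beta(-w_2)(\Psi(x)-x)$ from $x$ to $\Psi(x)$. In both phases the curve lies in $\mathcal D$. Hence $h_{\lambda(x)}(T)=\lambda(\Psi(x))$.

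As the system is autonomous, \eqref{eq:iterates} follows by induction. The remaining assertions follow from $\Psi(\X)=\X$ and $\tilde\lambda\circ\lambda=\textup{id}$.
\end{proof}

\section{Conclusion and Outlook}

A map embedded in a basic augmented neural ODE is injective, so its components form a coordinate system, and a coordinate function has no topologically critical point. The only non-trivial step in this reasoning is the openness of the image, which the chain \eqref{eq:chain} obtains from calculus. On the positive side, the system \eqref{eq:field} represents a diffeomorphism and its iterates without any manifold theory.

Both results concern exact embeddings. In \eqref{eq:field}, the layers and the clock are fixed, and only $\Psi$ and $\Psi^{-1}$ depend on the target. This makes the system a natural starting point for error estimates when these two maps are replaced by trained networks.

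\begin{thebibliography}{99}

\bibitem[Borsuk(1933)]{Borsuk1933}
K.~Borsuk. Drei S\"atze \"uber die $n$-dimensionale euklidische Sph\"are. \emph{Fund. Math.}, 20:177--190, 1933.

\bibitem[Branicky(1995)]{Branicky1995}
M.~S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. \emph{Theoret. Comput. Sci.}, 138:67--100, 1995.

\bibitem[Brouwer(1912)]{Brouwer1912}
L.~E.~J. Brouwer. Beweis der Invarianz des $n$-dimensionalen Gebiets. \emph{Math. Ann.}, 71:305--313, 1912.

\bibitem[Carbery(2012)]{Carbery2012}
A.~Carbery. The Brouwer fixed point theorem and the Borsuk--Ulam theorem. arXiv:1205.4540, 2012.

\bibitem[Chen et~al.(2018)]{Chen2018}
R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. \emph{Advances in Neural Information Processing Systems}, 31, 2018.

\bibitem[Dupont et~al.(2019)]{Dupont2019}
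E.~Dupont, A.~Doucet, and Y.~W. Teh. Augmented neural ODEs. \emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem[Heinz(1959)]{Heinz1959}
E.~Heinz. An elementary analytic theory of the degree of mapping in $n$-dimensional space. \emph{J. Math. Mech.}, 8:231--247, 1959.

\bibitem[Klee(1955)]{Klee1955}
V.~L. Klee. Some topological properties of convex sets. \emph{Trans. Amer. Math. Soc.}, 78:30--45, 1955.

\bibitem[Kuehn and Kuntz(2023)]{KK}
C.~Kuehn and S.-V. Kuntz. Embedding capabilities of neural ODEs. arXiv:2308.01213, 2023. Statement numbers refer to the version dated November 23, 2026.

\bibitem[Kulpa(1998)]{Kulpa1998}
W.~Kulpa. Poincar\'e and domain invariance theorem. \emph{Acta Univ. Carolin. Math. Phys.}, 39:127--136, 1998.

\bibitem[Lax(1999)]{Lax1999}
P.~D. Lax. Change of variables in multiple integrals. \emph{Amer. Math. Monthly}, 106:497--501, 1999.

\bibitem[Leray(1935)]{Leray1935}
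J.~Leray. Topologie des espaces abstraits de M.~Banach. \emph{C. R. Acad. Sci. Paris}, 200:1082--1084, 1935.

\bibitem[Mawhin(2004)]{Mawhin2004}
J.~Mawhin. A simple approach to Brouwer degree based on differential forms. \emph{Adv. Nonlinear Stud.}, 4:535--548, 2004.

\bibitem[Puthawala et~al.(2022)]{Puthawala2022}
M.~Puthawala, M.~Lassas, I.~Dokmani\'c, and M.~de~Hoop. Universal joint approximation of manifolds and densities by simple injective flows. \emph{International Conference on Machine Learning}, 2022. arXiv:2110.04227.

\bibitem[Rudin(1976)]{Rudin1976}
W.~Rudin. \emph{Principles of Mathematical Analysis}. McGraw-Hill, third edition, 1976.

\bibitem[Tao(2014)]{Tao2014}
T.~Tao. \emph{Hilbert's Fifth Problem and Related Topics}. American Mathematical Society, 2014.

\bibitem[Zhang et~al.(2020)]{Zhang2020}
H.~Zhang, X.~Gao, J.~Unterman, and T.~Arodz. Approximation capabilities of neural ODEs and invertible residual networks. \emph{International Conference on Machine Learning}, 2020. arXiv:1907.12998.

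\end{thebibliography}

\end{document}
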